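# ENTROPY OF CONVEX CLASSES IN LEARNING THEORY. ERROR ESTIMATES FOR AN UNKNOWN MARGINAL MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression problem under the restriction used by S.V. Konyagin and V.N. Temlyakov [KT]: the entropy numbers of a class $W$ in $L_2(\rho_X)$, where $\rho_X$ is the distribution of the inputs, are at most $Dn^{-r}$. The estimators of [KT], and the later estimators of the optimal order $m^{-2r/(1+2r)}$, are built from the measure $\rho_X$. We determine when one can do without it. If $W$ is convex and $r>1$, then the least squares estimator over $W$ has the optimal order with exponential confidence. It uses none of $\rho_X$, $r$, $D$, and the regression function need not belong to $W$. Both conditions are needed. For a suitable convex class with $r\le1$, and for a suitable nonconvex class with any $r>1$, the worst case error of every estimator independent of $\rho_X$ stays away from zero. For convex classes with a general regular majorant of the entropy numbers we find the optimal error up to a factor $(\ln m)^{1/2}$. It tends to zero if and only if the majorant is summable.

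## 1. Introduction

This paper is concerned with how much one has to know about the distribution of the inputs in order to learn a function from examples. We work in the framework of [CS] and [KT].

Let $\rho$ be a Borel probability measure on $Z=X\times Y$, where $X\subset\mathbb R^d$ and $Y\subset\mathbb R$. Write $\rho_X$ for its marginal on $X$, $\|\cdot\|$ for the norm of $L_2(\rho_X)$, and $f_\rho(x)$ for the conditional mean of $y$ given $x$. The data $z=((x_1,y_1),\dots,(x_m,y_m))$ are drawn independently from $\rho$. The *error*, the *empirical error* and the *defect* of a function $f$ are

$$\mathcal E(f):=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_z(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad L_z(f):=\mathcal E(f)-\mathcal E_z(f).$$

Recall that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$.

For a class $W\subset L_2(\rho_X)$, the entropy number $\epsilon_n(W,L_2(\rho_X))$ is the infimum of those $\epsilon$ for which $2^n$ balls of radius $\epsilon$ with centers in $W$ cover $W$. Our two basic conditions are

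$$|f(x)-y|\le M\quad\text{a.e. for each } f\in W, \tag{1.1}$$

$$\epsilon_n(W,L_2(\rho_X))\le Dn^{-r},\qquad n=1,2,\dots. \tag{1.2}$$

We adopt the usual measurability convention: a class consists of Borel functions and has a countable subset such that each member is the pointwise limit of a sequence from this subset. An *empirical optimum* $f_{z,\mathcal H}$ is any $f\in\mathcal H$ with $\mathcal E_z(f)\le\inf_{\mathcal H}\mathcal E_z+M^2/m$, for instance an exact minimizer. The letters $C,c$ stand for positive constants, which are absolute unless arguments are shown.

The main result of [KT] (Theorems 1.4 and 1.6 there) can be summarized as follows.

**Theorem 1.1 [KT].** *Suppose that (1.1) and (1.2) hold, $\|f\|\le D$ on $W$, and $f_\rho\in W$. There is an estimator $f_z$ for which, outside an event of probability polynomially small in $m$, the quantity $\|f_z-f_\rho\|^2$ is at most of the order*

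$$\Big(\frac{\ln m}m\Big)^{1/2}\ \ (r>1/2),\qquad \Big(\frac{(\ln m)^3}m\Big)^{1/2}\ \ (r=1/2),\qquad \Big(\frac{\ln m}m\Big)^{\frac{2r}{1+2r}}\ \ (r<1/2).$$

The optimal order is now known. See [T], and also [YB], [B] for the general theory of estimation on nets.

**Theorem 1.2 [T].** *Under the same assumptions there is an estimator $f_z$ such that for $\eta\ge C(M,D,r)m^{-\frac{2r}{1+2r}}$*

$$\mathrm{Prob}_{z\in Z^m}\{\|f_z-f_\rho\|^2\ge\eta\}\le\exp(-c(M)m\eta).$$

In both theorems $f_z$ is selected from a net of $W$ in $L_2(\rho_X)$, so its construction requires $\rho_X$. In [KT] this is presented as the price of passing from the uniform norm to $L_2(\rho_X)$. It is avoided there only for special classes defined through approximation by given subspaces.

The optimal estimates known to us that do not use $\rho_X$ need more than (1.2). They assume a bound for the entropy in the uniform norm [DKPT], for the entropy with bracketing [Ge], for the empirical entropy [RST], or for local Rademacher averages [BBM]. Alternatively, they assume special structure, such as subgaussian increments [LM] or a reproducing kernel Hilbert space [S], [SHS]. Bartl and Mendelson [BM] recently obtained bounds for general convex classes in terms of the $L_2(\rho_X)$ geometry alone, under equivalence of the $L_4$ and $L_2$ norms. Their procedure must be given the $L_2(\rho_X)$ distances up to a constant factor.

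Our main result is that for convex classes with $r>1$ no information on $\rho_X$ is needed.

**Theorem 1.3.** *Let $W$ be convex and let (1.1), (1.2) hold with $r>1$. Then for all $m$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$\mathcal E(f_{z,W})-\inf_{f\in W}\mathcal E(f)\le C\left(\frac r{r-1}\,D^{\frac2{1+2r}}\Big(\frac{M^2}m\Big)^{\frac{2r}{1+2r}}+\frac{M^2t}m\right).$$

If $f_\rho\in W$, the left side equals $\|f_{z,W}-f_\rho\|^2$. Thus the accuracy and the confidence of Theorem 1.2 are attained by one estimator, simultaneously for all $\rho_X$, $D$ and $r>1$. The theorem also covers the case $f_\rho\notin W$, where Theorem 2.4 of [KT] gives the order $m^{-1/2}$ and uses $\rho_X$.

Theorem 1.3 has two assumptions that are absent from Theorem 1.2, namely convexity and $r>1$. Neither can be dropped, whatever estimator is used. In the lower estimates an *estimator* is an arbitrary map $z\mapsto f_z$. It may depend on $W$ and on all parameters, but not on $\rho$.

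**Theorem 1.4.** *Let $X=\mathbb N$, $Y=[-1,1]$, $M=1$ and $D,r>0$. There is a class $W$ of functions bounded by $\min(1/2,D)$, convex if $r\le1$, with the following property. For every $m$ and every estimator there is a $\rho$ such that $f_\rho\in W$, conditions (1.1), (1.2) hold, and*

$$\mathrm{Prob}_{z\in Z^m}\{\|f_z-f_\rho\|^2\ge c(D,r)\}\ge1/16.$$

For classes of sets, Dudley, Kulkarni, Richardson and Zeitouni [DKRZ] showed that an entropy bound does not imply learnability when the marginal is unknown (see also [HKLM]). The nonconvex part of Theorem 1.4 is a quantitative form of their phenomenon. The new point is that it persists for convex classes exactly up to $r=1$.

We deduce the results on convex classes from a theorem on general majorants. Let $a=\{a_n\}$ be a nonincreasing sequence of positive numbers, and replace (1.2) by

$$\epsilon_n(W,L_2(\rho_X))\le a_n,\qquad n=1,2,\dots. \tag{1.3}$$

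Put

$$\Phi_m(a):=\sum_{n=1}^\infty\min\Big\{1,\ \big(ma_n^2/n\big)^{1/3},\ \big(ma_n^2\big)^{1/2}\Big\}.$$

We call $a$ *regular* if $2a_{2n}\le a_n\le\kappa a_{2n}$ for some $\kappa$ and all $n$.

**Theorem 1.5.** *(i) Let $W$ be convex and let (1.1), (1.3) hold. Then for $t\ge1$, with probability at least $1-e^{-t}$,*

$$\mathcal E(f_{z,W})-\inf_{f\in W}\mathcal E(f)\le CM^2\,\frac{\Phi_m(a/M)+t}m .$$

*(ii) Let $a$ be regular, $X=\mathbb N$, $Y=[-1,1]$, $M=1$. There is a convex class $W$ such that for every $m$ and every estimator one can find a $\rho$ satisfying (1.1), (1.3), $f_\rho\in W$ and*

$$\mathrm{Prob}_{z\in Z^m}\Big\{\|f_z-f_\rho\|^2\ge c(a)\min\Big(1,\frac{\Phi_m(a)}{m(\ln 2m)^{1/2}}\Big)\Big\}\ge\frac1{16}.$$

*For $a_n=Dn^{-r}$, $r>1$, the logarithm may be omitted.*

It is convenient to have a dyadic form of $\Phi_m(a)$. Throughout the paper

$$b_j:=m^{1/2}2^ja_{2^j},\qquad \psi(b):=\min(b,b^{2/3}).$$

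The terms of $\Phi_m(a)$ do not increase, and therefore

$$\Phi_m(a)\le\sum_{j\ge0}\min(2^j,\psi(b_j))\le2\Phi_m(a). \tag{1.4}$$

By definition $\Phi_m(a)\le m^{1/2}\sum a_n$, and (1.4) shows that $\Phi_m(a)=\infty$ when $\sum a_n=\infty$. So for regular majorants there are only two possibilities. If $\sum a_n<\infty$, every convex class is learned with error $O(m^{-1/2})$. If $\sum a_n=\infty$, some convex class cannot be learned uniformly at all.

Close to this border, ignorance of $\rho_X$ costs a power of $m$. For $a_n=n^{-1}(\ln(n+1))^{-\beta}$ with $1<\beta<3/2$, relation (1.4) gives $\Phi_m(a)/m\asymp m^{-1+1/(2\beta)}$, whereas Theorem 1.2 gives $m^{-2/3}$ when $\rho_X$ is known. We have not removed the factor $(\ln 2m)^{1/2}$ in (ii) for general $a$.

Section 2 contains the geometric part of the proof. It shows that sampling at random points cannot greatly enlarge a convex set of small entropy. The way we estimate volumes of projections is known in the theory of isotropic bodies (see [Mi]), and splitting a space into dyadic blocks is a standard device of the local theory of Banach spaces [P]. In Section 3 we derive the upper estimates by the usual localization method (see [BBM]). The lower estimates are proved in Section 4, with a construction that borrows the secret sharing scheme of Ito, Saito and Nishizeki [ISN]. Section 5 treats nonconvex hypothesis spaces, universal estimators and the empirical entropy.

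## 2. Images of convex sets

By a *body* we mean a compact convex subset of a Euclidean space that is symmetric about the origin. Its interior may be empty. We write $B$ for the Euclidean unit ball, $P_V$ for the orthogonal projection onto $V$, and $\|A\|_{HS}$ for the Hilbert–Schmidt norm. For a bounded set $T$, let $N(T,\epsilon)$ be the least number of balls of radius $\epsilon$ that cover $T$, and let

$$w(T):=E\sup_{v\in T}\langle g,v\rangle,$$

where $g$ is a standard Gaussian vector.

We need three known theorems. The first is the solution of Bourgain's slicing problem.

**Theorem 2.1 [KL].** *If $K\subset\mathbb R^n$ is a body with nonempty interior and $\Gamma$ is the covariance matrix of the uniform distribution on $K$, then $(\det\Gamma)^{1/2}\le C^n\,\mathrm{vol}_n(K)$.*

**Theorem 2.2 [RS].** *For such a body and any $k$-dimensional subspace $F$,*

$$\mathrm{vol}_k(P_FK)\,\mathrm{vol}_{n-k}(K\cap F^\perp)\le\binom nk\mathrm{vol}_n(K).$$

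**Theorem 2.3 [G].** *Let $T\subset\delta B\subset\mathbb R^m$ be compact and let $G$ be a $k\times m$ matrix of independent standard Gaussian variables. Then*

$$E\min_{|u|=1}\max_{v\in T}\langle Gv,u\rangle\ge w(T)-\delta k^{1/2}.$$

This is Gordon's comparison theorem for the processes $\langle Gv,u\rangle$ and $\langle g,v\rangle+\delta\langle g',u\rangle$, with $g,g'$ independent. We also use Sudakov's inequality [LT, Theorem 3.18]: every $\epsilon$-separated subset $U$ of $T$ satisfies

$$\ln\#U\le Cw(T)^2/\epsilon^2. \tag{2.1}$$

**Lemma 2.1.** *Let a body $K\subset\mathbb R^{2n}$ be covered by $4^n$ balls of radius $\epsilon$. Then there is an $n$-dimensional subspace $H$ such that for every $k$ and every linear map $A:H\to\mathbb R^k$*

$$\mathrm{vol}_k(AP_HK)^{1/k}\le C_0\,\epsilon\, n^{1/2}k^{-3/2}\|A\|_{HS}.$$

**Proof.** Replacing $K$ by $K+\epsilon B$ and $\epsilon$ by $2\epsilon$, we may assume that $K$ has interior points. Let $\xi$ be uniformly distributed on $K$, with covariance $\Gamma$. We claim that for each linear map $A$ of $\mathbb R^{2n}$ onto $\mathbb R^k$

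$$\mathrm{vol}_k(AK)\le\binom{2n}k(2\pi e)^{k/2}\det(A\Gamma A^*)^{1/2}. \tag{2.2}$$

Composing $A$ with an invertible map of $\mathbb R^k$ multiplies both sides by the same number, so we may take $A=P_F$. By symmetry and the Brunn–Minkowski inequality, the density $p$ of $P_F\xi$ is largest at the origin. There it equals $\mathrm{vol}_{2n-k}(K\cap F^\perp)/\mathrm{vol}_{2n}(K)$. The differential entropy of $P_F\xi$ is at least $-\ln p(0)$, and it is at most that of a Gaussian vector with the same covariance. Hence

$$1/p(0)\le(2\pi e)^{k/2}\det(A\Gamma A^*)^{1/2},$$

and Theorem 2.2 gives (2.2).

Let $V$ be spanned by eigenvectors of $\Gamma$ corresponding to its $n$ largest eigenvalues, and let $H:=V^\perp$. Since $K\subset P_VK\times P_HK$, Theorem 2.1 and (2.2) with $A=P_H$ yield

$$\det(\Gamma|_V)^{1/2}\det(\Gamma|_H)^{1/2}\le C^{2n}\mathrm{vol}_n(P_VK)\,\mathrm{vol}_n(P_HK)\le C_1^n\,\mathrm{vol}_n(P_VK)\det(\Gamma|_H)^{1/2}.$$

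The covering assumption gives $\mathrm{vol}_n(P_VK)\le(C\epsilon n^{-1/2})^n$. Thus the geometric mean of the $n$ largest eigenvalues is at most $C\epsilon^2/n$, and so is every eigenvalue of $\Gamma|_H$.

Now let $A:H\to\mathbb R^k$. If $A$ is not onto, the volume in question is zero. Otherwise we apply (2.2) to $AP_H$. The lemma follows from $\binom{2n}k^{1/k}\le2en/k$ and

$$\det(A\,\Gamma|_H\,A^*)^{1/k}\le\frac1k\,\mathrm{tr}(A\,\Gamma|_H\,A^*)\le\frac{C\epsilon^2}{nk}\|A\|_{HS}^2 .\qquad\square$$

**Lemma 2.2.** *In the notation of Lemma 2.1, let $S:H\to\mathbb R^m$ be linear, $Q:=SP_HK$ and $b:=C_0\epsilon n^{1/2}\|S\|_{HS}$. Then*

*(a) $\ln N(Q,\delta)\le Cb/\delta$ for all $\delta>0$;*

*(b) $Q\subset U+R$, where $U$ is finite, $R$ is a body, and $\ln\#U+w(R)\le C\psi(b)$.*

**Proof.** We may assume $b>0$. For $G$ as in Theorem 2.3 we have $E\|GS\|_{HS}\le k^{1/2}\|S\|_{HS}$. Lemma 2.1 therefore gives

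$$E\,\mathrm{vol}_k(GQ)^{1/k}\le b/k,\qquad k=1,2,\dots. \tag{2.3}$$

For $k=1$ this says that $w(Q)\le b/2$. Since $(2/\pi)^{1/2}|v|\le w(Q)$ for $v\in Q$, we get $Q\subset bB$.

Put $T_k:=2Q\cap(2b/k)B$. The set $GT_k\subset2GQ$ contains the ball of radius $\varrho:=\min_{|u|=1}\max_{v\in T_k}\langle Gv,u\rangle$. It therefore contains a cube with side $2\varrho k^{-1/2}$, and (2.3) implies $E\varrho\le bk^{-1/2}$. By Theorem 2.3,

$$w(T_k)\le3bk^{-1/2}. \tag{2.4}$$

For $k=1,2,4,\dots$ we construct $(2b/k)$-nets $U_k\subset Q$ of $Q$. Any such net satisfies $Q\subset U_k+T_k$. Take $U_1:=\{0\}$. Given $U_k$, choose a maximal $(b/k)$-separated subset of $Q\cap(u+T_k)$ for each $u\in U_k$, and let $U_{2k}$ be the union of these subsets. By (2.1) and (2.4) each of them has at most $e^{Ck}$ points. Induction gives $\ln\#U_k\le Ck$.

This proves (a) for $\delta<b$, and for $\delta\ge b$ one ball suffices. In (b) take $U=\{0\}$ and $R=Q$ if $b\le1$. If $b>1$, take $U=U_k$ and $R=T_k$ with $b^{2/3}\le k<2b^{2/3}$. $\square$

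We now apply these lemmas to a convex class $W$ satisfying (1.3). Let $W'$ be the convex hull of finitely many elements of $W$, and let $K:=W'-W'$. For each $n$, the body $K$ is covered by $4^n$ balls of radius $3a_n$, and so is each of its orthogonal projections.

Fix $l\ge0$ and embed the span of $K$ isometrically in a Euclidean space $V_J$ of dimension $2^J$, $J>l$. For $j=J-1,\dots,l$ in turn, apply Lemma 2.1 to $P_{V_{j+1}}K$ with $n=2^j$ and $\epsilon=3a_{2^j}$. This produces a subspace $H_j\subset V_{j+1}$, and we let $V_j$ be its orthogonal complement in $V_{j+1}$. Then

$$V_J=V_l\oplus H_l\oplus\dots\oplus H_{J-1},\qquad \dim V_j=\dim H_j=2^j.$$

These subspaces do not depend on the data.

Define $Sh:=(h(x_1),\dots,h(x_m))$ on the span of $K$, and $S:=0$ on its orthogonal complement. The span is generated by finitely many functions, so $S$ is well defined almost surely. Since $E|Sh|^2\le m\|h\|^2$, every fixed subspace $V\subset V_J$ satisfies

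$$E\|S|_V\|_{HS}^2\le m\dim V. \tag{2.5}$$

Set $Q_j:=SP_{H_j}K$. Lemma 2.2 applies to $Q_j$ with $b$ equal to $\beta_j:=3C_0a_{2^j}2^{j/2}\|S|_{H_j}\|_{HS}$. We have obtained

$$Sh\in SP_{V_l}h+Q_l+\dots+Q_{J-1}\quad(h\in K),\qquad E\beta_j\le3C_0b_j. \tag{2.6}$$

## 3. The case $r>1$

In this section we prove Theorem 1.5(i) and Theorem 1.3, so we assume $\Phi_m(a)<\infty$. We first recall Talagrand's inequality in the form given in [M].

**Theorem 3.1 [M].** *Let $\mathcal F$ be a class of functions on $Z$ that are bounded by $A$ a.e. and have variances at most $\sigma^2$. Let $\xi:=\sup_{\varphi\in\mathcal F}|\frac1m\sum_i\varphi(x_i,y_i)-E\varphi|$. Then for $u>0$, with probability at least $1-e^{-u}$,*

$$\xi\le C\big(E\xi+\sigma(u/m)^{1/2}+Au/m\big).$$

We also use symmetrization, the contraction inequality, and the domination of Rademacher averages by Gaussian ones [LT, Chapters 4 and 6]. Together they give the following. Let $\mathcal F=-\mathcal F$ be a class of functions on $X$ bounded by 2 a.e. Let $\varphi(\cdot,x,y)$ be $A$-Lipschitz on $[-2,2]$ and vanish at 0. Then

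$$E\sup_{h\in\mathcal F}\Big|\sum_{i=1}^m\big(\varphi(h(x_i),x_i,y_i)-E\varphi(h(x),x,y)\big)\Big|\le CA\,E\sup_{h\in\mathcal F}\sum_{i=1}^mg_ih(x_i), \tag{3.1}$$

where the $g_i$ are independent standard Gaussian variables, independent of $z$.

**Lemma 3.1.** *Let $W$ be convex and satisfy (1.3) and (1.1) with $M=1$. Put $\Phi:=1+\Phi_m(a)$. Then for every $\delta>0$*

$$E\sup_{h\in W-W,\ \|h\|\le\delta}\ \sum_{i=1}^mg_ih(x_i)\le C\big(\delta(m\Phi)^{1/2}+\Phi\big).$$

**Proof.** Each $h$ under the supremum is a pointwise limit of differences of elements of a fixed countable subset of $W$. By dominated convergence these differences eventually have norm at most $2\delta$. By monotone convergence it is therefore enough to estimate

$$\mathcal R:=E\,w(SK_\delta),\qquad K_\delta:=K\cap\delta B,$$

with $K$ and $S$ as at the end of Section 2. Clearly $\mathcal R<\infty$.

Let $l$ be the least $j\ge0$ with $ma_{2^j}^2\le2^j$. Then $\psi(b_j)>2^j$ for $j<l$ and $\psi(b_j)\le2^j$ for $j\ge l$. By (1.4),

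$$2^l+\sum_{j\ge l}\psi(b_j)\le2\Phi. \tag{3.2}$$

Put $\Psi:=\sum_{j=l}^{J-1}\psi(\beta_j)$. The function $\psi$ is increasing and concave, with $\psi(0)=0$. So (2.6) and (3.2) give $E\Psi\le C\Phi$.

We add the decompositions of the sets $Q_j$ provided by Lemma 2.2(b), and include $S(\delta B\cap V_l)$ in the second summand. By (2.6) this gives $SK_\delta\subset U+R$, where $R$ is a body and

$$\ln\#U\le C\Psi,\qquad w(R)\le\delta\|S|_{V_l}\|_{HS}+C\Psi .$$

Choose one point in each nonempty set $(u+R)\cap SK_\delta$, $u\in U$, and call the resulting set $U'$. Then $SK_\delta\subset U'+2R$. With $\varrho:=\max_{h\in K_\delta}|Sh|$ we obtain

$$w(SK_\delta)\le\varrho\,(2\ln\#U)^{1/2}+2w(R)\le C\big(\varrho\Psi^{1/2}+\delta\|S|_{V_l}\|_{HS}+\Psi\big).$$

Take expectations and use the Cauchy–Schwarz inequality, (2.5) and (3.2):

$$\mathcal R\le C\big((\Phi\,E\varrho^2)^{1/2}+\delta(m\Phi)^{1/2}+\Phi\big).$$

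The functions in $K$ are bounded by 2 a.e., so (3.1) with $\varphi(u,x,y)=u^2$ gives $E\varrho^2\le m\delta^2+C\mathcal R$. Hence

$$\mathcal R\le C\big((\Phi\mathcal R)^{1/2}+\delta(m\Phi)^{1/2}+\Phi\big).$$

Solving this inequality for $\mathcal R$ proves the lemma. $\square$

Proposition 2.1 of [KT] shows that (1.2) by itself gives no control of the defect over the whole of $W$, however large $r$ is. Convexity restores such control.

**Theorem 3.2.** *Let $W$ be convex and satisfy (1.1), (1.3). Let $f_0$ be a function with $|f_0(x)-y|\le2M$ a.e. Then for $t\ge1$, with probability at least $1-e^{-t}$, all $f\in W$ satisfy*

$$|L_z(f)-L_z(f_0)|\le\frac12\|f-f_0\|^2+CM^2\,\frac{\Phi_m(a/M)+t}m .$$

**Proof.** By homogeneity we take $M=1$. Let $W(\delta):=\{f\in W:\|f-f_0\|<\delta\}$ and

$$\xi(\delta):=\sup_{f\in W(\delta)}|L_z(f)-L_z(f_0)|,$$

with $\xi(\delta):=0$ if $W(\delta)$ is empty. For $f\in W(\delta)$ the function $(f-y)^2-(f_0-y)^2$ is bounded by 4 and has variance at most $9\delta^2$.

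Fix $f_1\in W(\delta)$. Then $E|L_z(f_1)-L_z(f_0)|\le3\delta m^{-1/2}$. For $f\in W(\delta)$ and $h:=f-f_1$ we have $\|h\|<2\delta$ and

$$(f-y)^2-(f_1-y)^2=h^2+2h(f_1-y).$$

The right side is a 6-Lipschitz function of $h\in[-2,2]$. Thus (3.1) and Lemma 3.1 give $E\xi(\delta)\le C(\delta(\Phi/m)^{1/2}+\Phi/m)$. By Theorem 3.1, with probability at least $1-e^{-u}$,

$$\xi(\delta)\le C\Big(\delta\Big(\frac{\Phi+u}m\Big)^{1/2}+\frac{\Phi+u}m\Big). \tag{3.3}$$

Set $\eta:=A(\Phi+t)/m$, and for $k=0,1,\dots$ put $\delta_k^2:=4^k\eta$ and $u_k:=(k+2)t$. Then $(\Phi+u_k)/m\le2\delta_k^2/A$ and $\sum_ke^{-u_k}\le e^{-t}$. If the absolute constant $A$ is large enough, (3.3) shows that with probability at least $1-e^{-t}$ we have $\xi(\delta_k)\le\delta_k^2/8$ for all $k$.

Given $f\in W$, take the least $k$ with $f\in W(\delta_k)$. Then $\delta_k^2\le\eta+4\|f-f_0\|^2$, and the required inequality follows. $\square$

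**Proof of Theorem 1.5(i).** Let $f_0$ be the projection of $f_\rho$ onto the closure of $W$ in $L_2(\rho_X)$. Then $\mathcal E(f_0)=\inf_W\mathcal E$, and by convexity

$$\|f-f_0\|^2\le\mathcal E(f)-\mathcal E(f_0),\qquad f\in W.$$

The function $f_0$ is an a.e. limit of elements of $W$. Hence $|f_0(x)-y|\le M$ a.e., and $\mathcal E_z(f_0)\ge\inf_W\mathcal E_z$ almost surely. For $f=f_{z,W}$ we obtain, on the event of Theorem 3.2,

$$\begin{aligned}\mathcal E(f)-\mathcal E(f_0)&=\mathcal E_z(f)-\mathcal E_z(f_0)+L_z(f)-L_z(f_0)\\&\le\frac{M^2}m+\frac12\big(\mathcal E(f)-\mathcal E(f_0)\big)+CM^2\frac{\Phi_m(a/M)+t}m .\end{aligned}$$

It remains to move the middle term to the left. $\square$

**Proof of Theorem 1.3.** Let $a_n=Dn^{-r}$, $n_0:=(mD^2/M^2)^{1/(1+2r)}$ and $q:=(1+2r)/3$. The condition $r>1$ means that $q>1$. Therefore

$$\Phi_m(a/M)\le\sum_{n\ge1}\min\big(1,(n_0/n)^q\big)\le\int_0^\infty\min\big(1,(n_0/u)^q\big)\,du=\frac{1+2r}{2(r-1)}\,n_0 .$$

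Substituting this into Theorem 1.5(i) gives the result. $\square$

## 4. The case $r\in(0,1]$. Lower estimates

All lower estimates come from one construction, in which both the marginal and the regression function depend on a hidden parameter $\omega$. Each input reveals a part of $\omega$. A typical sample reveals too little to predict a new output. At the same time, the functions corresponding to other values of the parameter are sparse with respect to the true marginal, which keeps the entropy small.

Fix $m$. A *scheme* consists of

- disjoint finite nonempty sets $\mathcal G_1,\dots,\mathcal G_q$ of nonnegative integers,
- positive integers $s_1,\dots,s_q$,
- weights $\alpha_j\ge0$ with $\sum_{j\in\mathcal G_i}\alpha_j=1$ for each $i$,

subject to the conditions

$$s_i\le2^j\quad(j\in\mathcal G_i),\qquad s:=\sum_is_i\le m,\qquad\sum_i2^{-s_i}\le\frac12. \tag{4.1}$$

Take disjoint sets $\mathcal C_i$ of *cells* with $\#\mathcal C_i=s_i$, and let $\mathcal C$ be their union. For $\nu\in\mathcal C_i$ and $j\in\mathcal G_i$ take pairwise disjoint sets $I_{\nu,j}$ of *indices*, with $\#I_{\nu,j}=\lfloor2^j/s_i\rfloor$. The set $I_j:=\bigcup_{\nu\in\mathcal C_i}I_{\nu,j}$ has at most $2^j$ elements. Let $\mathcal T$ be the family of all sets $\tau$ of indices such that $\#(\tau\cap I_j)\le s_i$ whenever $j\in\mathcal G_i$.

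The parameter set $\Omega$ consists of all arrays of signs $\omega=(\omega_{\tau,\nu})$, $\tau\in\mathcal T$, $\nu\in\mathcal C$. For a cell $\nu$ and an index $p$ put

$$\sigma_\nu(\omega):=\prod_{\tau\in\mathcal T}\omega_{\tau,\nu},\qquad \pi_p(\omega):=(\omega_{\tau,\nu'})_{\tau\not\ni p,\ \nu'\in\mathcal C}.$$

The finite input space $X_m$ consists of a point $o$ and of all points

$$x=\big(\nu,(p_j,v_j)_{j\in\mathcal G_i}\big),\qquad 1\le i\le q,\quad\nu\in\mathcal C_i,\quad p_j\in I_{\nu,j},\quad v_j\in\pi_{p_j}(\Omega).$$

Define $f_\omega(o):=0$ and

$$f_\omega(x):=\sigma_\nu(\omega)\sum_{j\in\mathcal G_i}\alpha_j\mathbf 1\{v_j=\pi_{p_j}(\omega)\}.$$

A point with distribution $\mu_\omega$ is generated as follows. Each cell is chosen with probability $1/(8m)$, and with the remaining probability the point is $o$. Given the cell $\nu$, the indices $p_j\in I_{\nu,j}$ are chosen uniformly and independently, and $v_j:=\pi_{p_j}(\omega)$. At such a point $f_\omega(x)=\sigma_\nu(\omega)$.

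For $\gamma\in(0,1/2]$, let $\rho_\omega$ be the distribution of $(x,\gamma f_\omega(x))$ when $x$ has distribution $\mu_\omega$. Its regression function is $\gamma f_\omega$.

**Lemma 4.1.** *For every estimator there is an $\omega$ such that, for $\rho=\rho_\omega$,*

$$\mathrm{Prob}_{z\in Z^m}\Big\{\|f_z-\gamma f_\omega\|^2\ge\frac{\gamma^2s}{64m}\Big\}\ge\frac1{16}.$$

**Proof.** We may assume $|f_z|\le\gamma$ and $f_z(o)=0$, since these changes do not increase the error. Then $\xi:=\|f_z-\gamma f_\omega\|^2\le\gamma^2s/(2m)$.

Let $\omega$ be uniform on $\Omega$. Given $\omega$, draw $x_0,x_1,\dots,x_m$ independently from $\mu_\omega$, and put $y_k:=\gamma f_\omega(x_k)$. Then $E\xi=E(f_z(x_0)-y_0)^2$. The cells and the indices of these points are independent of $\omega$.

Let $\mathcal A$ be the event that $x_0\ne o$, none of $x_1,\dots,x_m$ has the same cell as $x_0$, and for each $i$ fewer than $s_i$ of them have their cell in $\mathcal C_i$. Since

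$$\binom m{s_i}\Big(\frac{s_i}{8m}\Big)^{s_i}\le(e/8)^{s_i}\le2^{-s_i},$$

condition (4.1) gives

$$\mathrm{Prob}(\mathcal A)\ge\frac s{8m}\Big(1-\frac18-\frac12\Big)=\frac{3s}{64m}.$$

Fix cells and indices for which $\mathcal A$ holds. The set $\tau$ of all indices occurring in $x_0,\dots,x_m$ belongs to $\mathcal T$. Let $\nu$ be the cell of $x_0$. Changing the sign of $\omega_{\tau,\nu}$ does not affect $\pi_p(\omega)$ for $p\in\tau$, or $\sigma_{\nu'}(\omega)$ for $\nu'\ne\nu$. It therefore preserves $z$ and $x_0$, and it changes the sign of $y_0=\pm\gamma$. So the conditional mean of $(f_z(x_0)-y_0)^2$ is at least $\gamma^2$.

We conclude that $E\xi\ge3\gamma^2s/(64m)$. Together with the upper bound for $\xi$, this shows that $\xi\ge\gamma^2s/(64m)$ with probability at least $1/16$. The same then holds for some fixed $\omega$. $\square$

We next describe the functions $f_{\omega'}$ as elements of $L_2(\mu_\omega)$. Let $\chi_p$ be the indicator of the set of points in which the index $p$ occurs. For $j\in\mathcal G_i$ the functions $\chi_p$, $p\in I_j$, have disjoint supports, and

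$$\|\chi_p\|^2=\frac1{8m\lfloor2^j/s_i\rfloor}\le\frac{s_i}{m2^j}. \tag{4.2}$$

Let $\omega'\ne\omega$, say $\omega'_{\tau,\nu}\ne\omega_{\tau,\nu}$. Then $\pi_p(\omega')=\pi_p(\omega)$ is possible only for $p\in\tau$. Hence, $\mu_\omega$-a.e.,

$$f_{\omega'}=\sum_i\sum_{j\in\mathcal G_i}\alpha_j\sum_{p\in\tau\cap I_j}\theta_p\chi_p,\qquad\theta_p\in\{0,\pm1\}, \tag{4.3}$$

and the innermost sum has at most $s_i$ terms.

**Lemma 4.2.** *Let $a$ be regular with $a_1=1$, and let the scheme satisfy*

$$\alpha_js_i^{3/2}\le b_j,\qquad j\in\mathcal G_i,\quad i=1,\dots,q. \tag{4.4}$$

*Let $\mathcal F$ be the convex hull of $\{\pm f_{\omega'}:\omega'\in\Omega\}$. Then $\epsilon_n(\mathcal F,L_2(\mu_\omega))\le C_2(\kappa)a_n$ for all $n$ and $\omega$, where $C_2(\kappa)\ge1$.*

**Proof.** By (4.3), $\mathcal F\subset[-1,1]f_\omega+\sum_jK_j$, where for $j\in\mathcal G_i$ the set $K_j$ is the convex hull of $\{\pm\alpha_js_i\chi_p:p\in I_j\}$. Denote by $O_n$ the $\ell_1$ ball of radius $n^{1/2}$ in the Euclidean space $\mathbb R^n$. By (4.2) and (4.4), $K_j$ is isometric to a subset of $a_{2^j}O_{2^j}$. The known estimates for the entropy of the octahedron [Sc] imply

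$$\ln N(O_n,u)\le Cnu^{-3/2}\quad(u\ge1),\qquad\ln N(O_n,u)\le Cn\ln(2/u)\quad(0<u\le1).$$

Fix $J\ge0$. We cover $K_j$ by balls of radius $u_ja_{2^j}$, where $u_j$ is chosen as follows.

For $j\ge J$ take $u_j:=2^{3(j-J)/4}$. Regularity gives $a_{2^j}\le2^{J-j}a_{2^J}$, so the radius is at most $2^{-(j-J)/4}a_{2^J}$. The logarithm of the number of balls is at most $C2^J2^{-(j-J)/8}$.

For $j<J$ take $u_j:=(2\kappa)^{j-J}$. The radius is at most $2^{j-J}a_{2^J}$, and the logarithm of the number of balls is at most $C(\kappa)2^j(J-j)$.

The segment $[-1,1]f_\omega$ is covered by at most $1+\kappa^J$ balls of radius $a_{2^J}$. Adding all these coverings, we cover $\mathcal F$ by $2^{A2^J}$ balls of radius $Ca_{2^J}$, where $A=A(\kappa)\ge1$. After doubling the radius we may place the centers in $\mathcal F$.

If $n\ge A$, choose $J$ with $A2^J\le n<A2^{J+1}$ and note that $a_{2^J}\le C(\kappa)a_n$. If $n<A$, then $\epsilon_n(\mathcal F,L_2(\mu_\omega))\le1\le C(\kappa)a_n$. $\square$

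**Proof of Theorem 1.5(ii).** First let $a_1=1$. For each $m$ we will choose a scheme satisfying (4.4). We identify the disjoint union of the sets $X_m$ with $\mathbb N$ and extend each $f_\omega$ by zero. Put $\gamma:=\min(1/2,1/C_2(\kappa))$, and let $W$ be the convex hull of all the functions $\pm\gamma f_\omega$, for all $m$.

In $L_2(\mu_\omega)$ the class $W$ coincides with the corresponding $\gamma\mathcal F$. Thus every $\rho_\omega$ satisfies (1.1), (1.3) and $f_\rho\in W$. By Lemma 4.1 it remains to find schemes with

$$s\ge c(a)\min\big(m,\ \Phi_m(a)(\ln2m)^{-1/2}\big). \tag{4.5}$$

Let $\Lambda:=\lceil\log_2(2m)\rceil$, so that $\Lambda\le m$. We form groups out of the integers $j$ with $2^j\ge\Lambda$.

Each such $j$ with $b_j\ge\Lambda^{3/2}$ is a group by itself, with $\alpha_j:=1$ and $s_i:=\lfloor\min(2^j,b_j^{2/3})\rfloor\ge\Lambda$.

The other $j$ are taken in increasing order, and a group is closed as soon as the sum of its $b_j$ reaches $\Lambda^{3/2}$. This sum is then less than $2\Lambda^{3/2}$. For such a group we set $s_i:=\Lambda$ and take $\alpha_j$ proportional to $b_j$. The $b_j$ that never enter a closed group have sum at most $\Lambda^{3/2}$.

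All groups satisfy (4.4) and the first condition in (4.1). There may be infinitely many of them. The integers $j$ with $2^j<\Lambda$ contribute at most $2\Lambda$ to the sum in (1.4), so

$$\Phi_m(a)\le3\Lambda^{3/2}+2\Lambda^{1/2}\sum_is_i .$$

Since $a_{2^j}\ge\kappa^{-j}$, the quantity $\Phi_m(a)$ grows at least like a positive power of $m$. Hence $\sum_is_i\ge\Phi_m(a)/(4\Lambda^{1/2})$ for $m\ge m_0(a)$.

Replace each $s_i$ by $\min(s_i,m)$. If the sum still exceeds $m$, keep only finitely many groups with total between $m/2$ and $m$. To do so, keep a single group if some $s_i\ge m/2$, and otherwise add groups one at a time. There are now at most $m$ groups, and $2^{-s_i}\le2^{-\Lambda}\le1/(2m)$ for each of them. So (4.1), (4.4) and (4.5) hold.

For $m<m_0(a)$ take $q=1$, $\mathcal G_1=\{0\}$ and $s_1=1$.

If $a_n=n^{-r}$ with $r>1$, take instead $q=1$, $\mathcal G_1=\{j\}$ and $s_1=2^j$, where $j$ is the largest integer with $2^{j(1+2r)}\le m$. Then (4.1) and (4.4) hold, and $s\ge\frac12m^{1/(1+2r)}\ge c(r)\Phi_m(a)$.

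For arbitrary $a_1$, apply the construction to $a/a_1$ and multiply $\gamma$ by $\min(1,a_1)$. This suffices because $\Phi_m(a)\le\max(1,a_1)\Phi_m(a/a_1)$. $\square$

**Proof of Theorem 1.4.** For $r\le1$ use the class just constructed for $a_n=D/n$. Here $a_n\le Dn^{-r}$, $\gamma\le\min(1/2,D)$ and $\Phi_m(a)=\infty$.

Let $r>1$. For each $m$ take the scheme with $q=1$, $s_1=m$ and $\mathcal G_1=\{j\}$, where $j$ is so large that

$$2^j\ge m,\qquad(m2^{-j})^{1/2}\le D\big(m(j+2)\big)^{-r}.$$

Join the spaces $X_m$ as before and put $\gamma:=\min(1/2,D)$. Let $W$ consist of zero and of all the functions $\gamma f_\omega$.

By (4.2) and (4.3), every element of $W$ other than $\gamma f_\omega$ has norm at most $(m2^{-j})^{1/2}$ in $L_2(\mu_\omega)$. The net $\{0,\gamma f_\omega\}$ thus gives (1.2) for $n\le m(j+2)$. By (4.3), $W$ has at most $1+(2^{j+1}+1)^m\le2^{m(j+2)}$ distinct elements in $L_2(\mu_\omega)$, so the remaining entropy numbers vanish. Now apply Lemma 4.1 with $s=m$. $\square$

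## 5. Some applications

We begin with hypothesis spaces that need not be convex.

**Theorem 5.1.** *Let $W_1,\dots,W_N$ be convex classes satisfying (1.1) and (1.3), and let $\mathcal H$ be any nonempty subset of their union. Then for $t\ge1$, with probability at least $1-e^{-t}$,*

$$\|f_{z,\mathcal H}-f_\rho\|^2\le3\inf_{f\in\mathcal H}\|f-f_\rho\|^2+CM^2\,\frac{\Phi_m(a/M)+\ln N+t}m .$$

**Proof.** Condition (1.1) implies $|f_\rho(x)-y|\le2M$ a.e. Apply Theorem 3.2 to each $W_i$, with $f_0=f_\rho$ and with $t+\ln N$ in place of $t$. Denote the resulting remainder term by $\eta$. With probability at least $1-e^{-t}$, all $f\in\mathcal H$ satisfy

$$\tfrac12\|f-f_\rho\|^2-\eta\le\mathcal E_z(f)-\mathcal E_z(f_\rho)\le\tfrac32\|f-f_\rho\|^2+\eta .$$

Use the left inequality for $f_{z,\mathcal H}$ and the right one for an arbitrary $f\in\mathcal H$. $\square$

Theorem 5.1 covers both known and unknown marginals. If the $W_i$ are the single points of a net of $W$ with $\ln N\asymp m^{1/(1+2r)}$, it reduces to Theorem 1.2 for all $r>0$. If $N=1$, it gives the optimal order without knowledge of $\rho_X$ for every class that contains $f_\rho$ and whose convex hull satisfies (1.1) and (1.2) with $r>1$.

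We turn to universal estimators, where the class is unknown as well. Let $m\ge2$ and let classes $W_1,\dots,W_N$ be given. Using the first $\lfloor m/2\rfloor$ examples, find an empirical optimum in each class. Using the remaining examples, select an empirical optimum $f_z$ among these $N$ functions.

**Corollary 5.1.** *Let all the classes satisfy (1.1). Suppose that one of them is convex, contains $f_\rho$ and satisfies (1.2) with $r>1$. Then for $t\ge1$, with probability at least $1-2e^{-t}$,*

$$\|f_z-f_\rho\|^2\le C(M,D,r)\,m^{-\frac{2r}{1+2r}}+CM^2\,\frac{\ln N+t}m .$$

**Proof.** Apply Theorem 1.3 to the first part of the data. Conditionally on that part, apply Theorem 5.1 to the $N$ one-point classes, for which $a$ may be taken arbitrarily small. $\square$

Finally, we show that for convex classes with $r>1$ the entropy in $L_2(\rho_X)$ controls the empirical entropy at every scale and for every sample size. For balls of reproducing kernel Hilbert spaces, results of this kind are due to Steinwart [S]. Condition (1.1) is not needed here. Let $\mathcal P_z(W,\epsilon)$ be the largest number of elements of $W$ whose pairwise distances in the seminorm $(\frac1m\sum_if(x_i)^2)^{1/2}$ exceed $\epsilon$.

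**Theorem 5.2.** *Let $W$ be convex and satisfy (1.2) with $r>1$. Then for all $m$ and $0<\epsilon\le D$*

$$E\ln\mathcal P_z(W,\epsilon)\le C(r)(D/\epsilon)^{1/r}.$$

**Proof.** By monotone convergence it suffices to consider the convex hull $W'$ of finitely many elements of $W$. A translate of $W'$ lies in $K=W'-W'$. We use (2.6), where $l\ge0$ is the least integer with $D2^{-lr}\le\epsilon$. Put $\theta:=(r-1)/2$. For $j\ge l$, Lemma 2.2(a) gives

$$E\ln N\big(Q_j,\ m^{1/2}\epsilon2^{-\theta(j-l)}\big)\le C\epsilon^{-1}D2^{j(1-r)}2^{\theta(j-l)}\le C2^l2^{-\theta(j-l)}.$$

The set $P_{V_l}K$ is covered by $4^{2^l}$ balls of radius $3\epsilon$ in $V_l$. The image $T$ of such a ball under $S$ has $w(T)\le3\epsilon\|S|_{V_l}\|_{HS}$. By (2.1) and (2.5),

$$E\ln N(SP_{V_l}K,\ m^{1/2}\epsilon)\le C2^l .$$

Adding these coverings, we obtain $E\ln N(SK,\,C_3(r)m^{1/2}\epsilon)\le C(r)2^l$ with $C_3(r)\ge1$. Since $2^l\le2(D/\epsilon)^{1/r}$, it follows that

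$$E\ln\mathcal P_z(W',2C_3(r)\epsilon)\le C(r)(D/\epsilon)^{1/r}.$$

Replacing $\epsilon$ by $\epsilon/(2C_3(r))$ gives the theorem. $\square$
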